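# A SHORT PROOF OF THE ACCELERATION THEOREM FOR INEXACT NEWTON METHODS AT SIMPLE FOLDS

Claude

*Autonomous unpublished manuscript*

In this paper we give a short, self-contained proof of the theorem of Kelley and Xue on accelerated inexact Newton iteration in Banach space. As in their work, the map has a Lipschitz continuous second derivative, the root is a simple fold, and the iteration starts near the root in a narrow cone about the null space, with sufficiently accurate linear solves. The proof consists of one estimate for a single inexact step, applied twice. It also permits a wider range of relaxation parameters than the original theorem.

KEY WORDS: inexact Newton method, singular root, simple fold, overrelaxation

## 1 INTRODUCTION

In this paper we simplify the analysis in [9] of an accelerated inexact Newton method for equations whose derivative is singular at the root. The only outside tools we need are Taylor's theorem, the bounded inverse theorem, and the Neumann series.

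Let $E$ be a Banach space and let $F$ map a neighborhood of a root $x^*\in E$ into $E$. We translate so that $x^*=0$. The hypotheses of [9], which are in force throughout, are the following.

**Assumption 1.1.** *$F''$ exists and is Lipschitz continuous near $0$. The null space $N$ of $F'(0)$ is spanned by a unit vector $\phi$, the range $X$ of $F'(0)$ is closed, and $E=N\oplus X$. With $P_N$ and $P_X$ the projections determined by this splitting,*
$$P_NF''(0)(\phi,\phi)\neq0 .$$

When $P_Nx\ne0$ we write $\vartheta(x)=\|P_Xx\|/\|P_Nx\|$, and we set
$$W(\rho,\theta)=\{x\in E \mid P_Nx\neq 0,\ \|x\|<\rho,\ \vartheta(x)\le\theta\}.$$
For small $\rho$ and $\theta$, Newton's method started in this cone converges with q-factor $1/2$ [3], [11]. Griewank [5] found larger domains of convergence. Kelley and Suresh [8] obtained superlinear convergence by almost doubling every second step.

Kelley and Xue [9] allowed the steps to be inexact in the sense of [4]. Given a point $x_c$, a tolerance $\eta_c\ge0$, and a real parameter $\sigma_c$, their method computes any $s^x$, $y$, $s^y$, and $x_+$ with
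$$\begin{aligned}
\|F'(x_c)s^x+F(x_c)\|&\le\eta_c\|F(x_c)\|, &\qquad y&=x_c+s^x,\\
\|F'(y)s^y+F(y)\|&\le\eta_c\|F(y)\|, & x_+&=y+(2+\sigma_c)s^y .
\end{aligned}\tag{1}$$
We abbreviate $\rho_c=\|x_c\|$, $\theta_c=\vartheta(x_c)$, $\rho_+=\|x_+\|$, and $\theta_+=\vartheta(x_+)$. Their main result, Theorem 2.6 of [9], is

**THEOREM 1.1.** *Let Assumption 1.1 hold and let $\bar M>0$ be sufficiently small. Given $r\in(1/2,1)$, $C>0$, and $\alpha\in(0,1)$, there are positive $\rho,\theta,\eta,K_\sigma^-,K_\sigma^+,K_\eta$ and $\sigma\in(0,1]$ with the following property. Suppose that $x_c\in W(\rho,\theta)$, $\eta_c\le\eta$,*
$$\eta_c\theta_c\le\bar M\rho_c, \tag{2}$$
*and*
$$C(\rho_c+\eta_c)^\alpha\le|\sigma_c|\le\sigma. \tag{3}$$
*Then every $x_+$ given by* (1) *lies in $W(\rho,\theta)$ and satisfies*
$$\rho_+\le r\rho_c,\qquad K_\sigma^-|\sigma_c|\rho_c\le\rho_+\le K_\sigma^+|\sigma_c|\rho_c .$$
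*Furthermore, $\eta_+\theta_+\le\bar M\rho_+$ whenever $\eta_+\le K_\eta|\sigma_c|(\rho_c+\eta_c)^\alpha$.*

In [9], $\bar M$ is an unspecified constant from an earlier lemma, on which only upper bounds are imposed. The condition on $C$ is printed there as $C\ne0$, but $C$ must be read as $|C|$. A negative $C$ would admit $\sigma_c=0$, for which the conclusions $x_+\in W(\rho,\theta)$ and $\rho_+\le0$ contradict each other.

The proof in [9], the only one we know, passes through four lemmas and a linear convergence theorem. The first lemma is quoted from earlier papers and gives componentwise bounds for $F'(x)^{-1}$ and for the exact Newton iterate. The others transfer those bounds to the inexact iterates. In later work in finite dimensions, Oberlin and Wright [10] obtained fast linear convergence from overrelaxed exact steps under weaker smoothness assumptions, and Izmailov, Kurennoy, and Solodov [7] analyzed general perturbed Newton steps.

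Our argument rests on two simplifications. First, we estimate $x+2s$ directly, where $s$ is the inexact step from $x$. The quadratic terms cancel in the equation for this vector, so neither the exact Newton iterate nor a block formula for $F'(x)^{-1}$ is needed. Second, the four smallness conditions on $x_c$ and $\eta_c$ enter only through the sum $\rho_c+\theta_c+\eta_c+\eta_c\theta_c/\rho_c$. One step reduces this sum to $O(\rho_c+\eta_c)$, which is the accuracy that the second step requires.

Several ingredients are known. Estimates like (6) below appear in [9] and, in finite dimensions, in Lemma 1 of [7] (restated as Lemma 2.1 of [1]). The operator $L$ of § 2.1 is the one that defines 2-regularity [7], and the idea of rescaling the singular rows of the derivative is found in Griewank's work [5], [6]. Identity (11) is equation (30) of [9], and an affine combination like (12) controls the range component in [2]. Our contribution is the short route from Taylor's theorem to Theorem 1.1.

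In § 2 we prove the one-step lemma, a strengthened form of Theorem 1.1, and the resulting convergence theorems. In § 3 two examples explain the restrictions in those theorems.

## 2 CONVERGENCE RESULTS

The symbol $O(a)$ denotes a number, vector, or operator of norm at most $Ka$, where $K$ depends only on $F$. In particular, $K$ does not depend on the small parameters chosen below or on which inexact step is taken.

### 2.1 The Structural Lemma

Let $A=F'(0)$ and $B=F''(0)$. For small $x$, Taylor's theorem gives
$$F(x)=Ax+\tfrac12B(x,x)+O(\|x\|^3),\qquad F'(x)=A+B(x,\cdot)+O(\|x\|^2). \tag{4}$$
The operator
$$L=A+P_NB(\phi,\cdot)$$
is triangular with respect to $E=X\oplus N$. Its diagonal blocks $A|_X$ and $P_NB(\phi,\cdot)|_N$ are bijective by Assumption 1.1. Hence $L$ and $A|_X$ have bounded inverses. Since $Av=AP_Xv$, it follows that
$$P_Xv=O(\|Av\|)\quad\text{for all } v\in E. \tag{5}$$

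For $P_Nx\ne0$ and $\eta\ge0$ define
$$\delta(x,\eta)=\|x\|+\vartheta(x)+\eta+\frac{\eta\,\vartheta(x)}{\|x\|}.$$

**LEMMA 2.1.** *Let Assumption 1.1 hold. There is $\delta_*\in(0,1]$ such that if $\delta=\delta(x,\eta)\le\delta_*$, then $F'(x)$ is nonsingular and every $s$ with $\|F'(x)s+F(x)\|\le\eta\|F(x)\|$ satisfies*
$$x+2s=O(\delta\|x\|),\qquad P_X(x+s)=O(\|x\|^2). \tag{6}$$
*Moreover, the norms of $s$ and of $y=x+s$ lie between $\|x\|/3$ and $2\|x\|/3$, $P_Ny\neq0$, and*
$$\vartheta(y)=O(\|x\|),\qquad \delta(y,\eta')=O(\|x\|+\eta')\quad\text{for all }\eta'\ge0. \tag{7}$$

*Proof.* Write $P_Nx=t\phi$. Since $\vartheta(x)\le1$, we have $|t|\ge\|x\|/2$. The invertible operator $D=P_X+t^{-1}P_N$ therefore satisfies $D=O(\|x\|^{-1})$, and $DA=A$. By (4) and the equality $\|x/t-\phi\|=\vartheta(x)$,
$$DF'(x)=A+P_NB(x/t,\cdot)+O(\|x\|)=L+O(\delta).$$
For small $\delta_*$, the Neumann series shows that $DF'(x)$ has an inverse of norm at most $2\|L^{-1}\|$. In particular $F'(x)$ is nonsingular.

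Let $\xi=F'(x)s+F(x)$. Since $Ax=AP_Xx=O(\vartheta(x)\|x\|)$, the hypothesis on $s$ gives
$$\xi=O\big(\eta\,\vartheta(x)\|x\|+\eta\|x\|^2\big)=O(\delta\|x\|^2).$$
By (4), the quadratic terms of $F'(x)x$ and $2F(x)$ agree, so
$$F'(x)(x+2s)=F'(x)x-2F(x)+2\xi=-Ax+O(\delta\|x\|^2).$$
Applying $D$ turns the right side into $-Ax+O(\delta\|x\|)=O(\delta\|x\|)$. The bound on the inverse of $DF'(x)$ now gives the first estimate in (6).

For small $\delta_*$ we thus have $\|x+2s\|\le\|x\|/3$. The bounds on $\|y\|$ and $\|s\|$ follow from $2y=(x+2s)+x$ and $2s=(x+2s)-x$. Because $\|s\|\le\|x\|$, (4) yields
$$Ay=\xi+O(\|x\|^2)=O(\|x\|^2),$$
and (5) gives the second estimate in (6). Hence $\|P_Ny\|\ge\|x\|/4$ for small $\delta_*$. Therefore $\vartheta(y)=O(\|x\|)$ and $\vartheta(y)/\|y\|=O(1)$, which proves (7). □

### 2.2 Linear Convergence

The lemma immediately gives Theorem 2.4 of [9]. This result is not used in § 2.3.

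**THEOREM 2.2.** *Let Assumption 1.1 hold and let $\theta,\bar M\in(0,\delta_*/3]$. There are $\rho,\eta>0$ such that if $x_0\in W(\rho,\theta)$, $\eta_0\vartheta(x_0)\le\bar M\|x_0\|$, and $0\le\eta_n\le\eta$, then every sequence with*
$$\|F'(x_n)(x_{n+1}-x_n)+F(x_n)\|\le\eta_n\|F(x_n)\|$$
*stays in $W(\rho,\theta)$ and satisfies $\|x_{n+1}\|\le\frac23\|x_n\|$. If $\eta_n\to0$, then $\|x_{n+1}\|/\|x_n\|\to1/2$.*

*Proof.* If $\rho+\eta\le\delta_*/3$, then $\delta(x_0,\eta_0)\le\delta_*$. For small $\rho$ and $\eta$, Lemma 2.1 carries the conditions $x_n\in W(\rho,\theta)$ and $\delta(x_n,\eta_n)\le\delta_*$ from $n$ to $n+1$, and gives $\|x_{n+1}\|\le\frac23\|x_n\|$. By (6) and (7), $\|x_{n+1}\|/\|x_n\|=1/2+O(\|x_{n-1}\|+\eta_n)$ for $n\ge1$. □

### 2.3 Acceleration of Convergence

We prove the main result in a form that does not involve $r$, $C$, or $\alpha$.

**THEOREM 2.3.** *Let Assumption 1.1 hold and let $\theta,\bar M\in(0,\delta_*/3]$. There is $\gamma>0$ with the following property. Suppose that $P_Nx_c\ne0$, $\theta_c\le\theta$, $\rho_c+\eta_c\le\gamma$, and* (2) *holds. Then $F'(x_c)$ and $F'(y)$ in* (1) *are nonsingular, and $\rho_c/9\le\|s^y\|\le\rho_c$. If in addition*
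$$(\rho_c+\eta_c)/\gamma\le|\sigma_c|\le1, \tag{8}$$
*then*
$$\tfrac18|\sigma_c|\rho_c\le\rho_+\le\tfrac12|\sigma_c|\rho_c, \tag{9}$$
*$P_Nx_+\neq0$, and*
$$\theta_+\le\theta,\qquad \eta_+\theta_+\le\bar M\rho_+\quad\text{for all }\eta_+\in[0,\gamma\sigma_c^2]. \tag{10}$$

*Proof.* Take $\gamma\le\delta_*/3$. Then $\delta(x_c,\eta_c)\le\gamma+\theta+\bar M\le\delta_*$, so Lemma 2.1 applies at $x_c$ and gives
$$\rho_c/3\le\|y\|\le2\rho_c/3,\qquad \delta(y,\eta_c)=O(\rho_c+\eta_c).$$
For small $\gamma$ the lemma therefore applies at $y$ as well. This proves the nonsingularity and the bounds on $\|s^y\|$. From (6) at the two points,
$$y+2s^y=O\big((\rho_c+\eta_c)\rho_c\big),\qquad P_Xy=O(\rho_c^2),\qquad P_X(y+s^y)=O(\rho_c^2).$$

Now assume (8) and write $x_+$ in two ways:
$$x_+=-\frac{\sigma_c}{2}\,y+\Big(1+\frac{\sigma_c}{2}\Big)(y+2s^y), \tag{11}$$
$$x_+=(2+\sigma_c)(y+s^y)-(1+\sigma_c)\,y. \tag{12}$$
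The first term in (11) has norm between $|\sigma_c|\rho_c/6$ and $|\sigma_c|\rho_c/3$. The second is $O(\gamma|\sigma_c|\rho_c)$ by (8). This proves (9) for small $\gamma$.

By (12), $P_Xx_+=O(\rho_c^2)$. With (9) and (8) this gives $\|P_Xx_+\|/\rho_+=O(\rho_c/|\sigma_c|)=O(\gamma)$. For small $\gamma$ we then have $\|P_Nx_+\|\ge\rho_+/2$, and so
$$\theta_+=O\Big(\frac{\rho_c}{|\sigma_c|}\Big)=O(\gamma),\qquad \frac{\eta_+\theta_+}{\rho_+}=O\Big(\frac{\eta_+}{\sigma_c^2}\Big)=O(\gamma).$$
A last reduction of $\gamma$ proves (10). □

*Proof of Theorem 1.1.* Let $\bar M\le\delta_*/3$ and $\theta=\delta_*/3$, and take $\gamma$ from Theorem 2.3. Choose $\rho,\eta>0$ with $\rho+\eta\le\gamma$ and $(\rho+\eta)^{1-\alpha}\le\gamma C$. Set
$$\sigma=1,\qquad K_\sigma^-=\tfrac18,\qquad K_\sigma^+=\tfrac12,\qquad K_\eta=\gamma C .$$
By (3),
$$\rho_c+\eta_c\le\gamma C(\rho_c+\eta_c)^\alpha\le\gamma|\sigma_c|,\qquad K_\eta|\sigma_c|(\rho_c+\eta_c)^\alpha\le\gamma\sigma_c^2 .$$
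Thus (8) holds, and (9) and (10) give all the conclusions, since $\rho_+\le\rho_c/2\le r\rho_c<\rho$. □

We turn to the full iteration, in which (1) takes $x_n$ to $x_{n+1}$ with tolerance $\eta_n$ and the parameter proposed in [9],
$$\sigma_n=\bar C(\eta_n+\|s_n^y\|)^\alpha. \tag{13}$$

**THEOREM 2.4.** *Let Assumption 1.1 hold and let $\theta,\bar M,\gamma$ be as in Theorem 2.3. Let $\alpha\in[0,1]$, $\bar C>0$, $\rho>0$, and a nonincreasing sequence $\eta_n\ge0$ satisfy*
$$\rho+\eta_0\le\gamma,\quad \bar C(\rho+\eta_0)^\alpha\le1,\quad 18\rho^{1-\alpha}\le\gamma\bar C,\quad 2\eta_n\le\gamma\bar C^2\eta_n^{2\alpha}\ \ (n\ge0), \tag{14}$$
*where $0^0=1$. If $x_0\in W(\rho,\theta)$ and $\eta_0\vartheta(x_0)\le\bar M\|x_0\|$, then the iteration* (1), (13) *is well defined, stays in $W(\rho,\theta)$, and satisfies*
$$\|x_{n+1}\|\le\tfrac12\bar C(\eta_n+\|x_n\|)^\alpha\|x_n\|\le\tfrac12\|x_n\|. \tag{15}$$

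*Proof.* Suppose that $x_n\in W(\rho,\theta)$ and that (2) holds for $x_n$ and $\eta_n$. Theorem 2.3 gives $\|x_n\|/9\le\|s_n^y\|\le\|x_n\|$. By (14),
$$\sigma_n\le\bar C(\eta_n+\|x_n\|)^\alpha\le1,\qquad \gamma\sigma_n\ge\gamma\bar C\|x_n\|^\alpha/9\ge2\|x_n\|,\qquad \gamma\sigma_n\ge\gamma\sigma_n^2\ge2\eta_n .$$
Hence (8) holds and $\eta_{n+1}\le\gamma\sigma_n^2$. Now (9) gives (15), and (10) completes the induction. □

Three choices of parameters are of interest.

- Let $0<\alpha<1/2$ and $\bar C>0$, or let $\alpha=1/2$ and $\bar C^2\ge2/\gamma$. Then (14) holds for all small $\rho$ and $\eta_0$. The convergence is q-superlinear if $\eta_n\to0$, for instance if $\eta_n=\eta_0\beta^n$ with $0\le\beta<1$.
- Let $0\le\alpha<1$ and $\eta_n=\eta\in(0,\gamma/2)$, and choose $\bar C$ so that $(2\eta/\gamma)^{1/2}\le\bar C\eta^\alpha<1$. Then (14) holds for small $\rho$, and the convergence is q-linear with q-factor at most $\bar C\eta^\alpha/2$.
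- Let $\alpha=1$, $\eta_n=0$, and $\bar C\ge18/\gamma$. Then (14) holds for small $\rho$, and the convergence is q-quadratic.

The first two cases correspond to Theorems 2.7 and 2.8 of [9], which are presented there as consequences of the main result. Our versions differ from the printed ones in three ways. We state the starting condition (2), we bound $\bar C$ above as well as below, and we omit $\alpha=0$ and $\beta=1$ from the superlinear case. The first two restrictions are inherited from the hypotheses of Theorem 1.1. The next section shows that restrictions of all three kinds are necessary.

## 3 EXAMPLES

First let $E=\mathbb R$ and $F(x)=x^2$. Exact steps are admissible for every tolerance, and with them (1) gives
$$x_{n+1}=-\sigma_nx_n/4 .$$
Superlinear convergence therefore requires $\sigma_n\to0$. With (13) this fails if $\alpha=0$, and it fails if $\eta_n=\eta>0$ for all $n$. In the latter case the iterates do not converge to the root at all when $\bar C\eta^\alpha\ge4$, so $\bar C$ cannot be arbitrarily large.

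Next let $E=\mathbb R^2$ with the maximum norm and let $F(u,t)=(u,t^2)$. Assumption 1.1 holds with $\phi=(0,1)$. Fix $\rho,\eta_c>0$ and $\theta\in(0,1]$. For $0<t<\min(\rho,\eta_c\theta)$, the point $x_c=(\theta t,t)$ lies in $W(\rho,\theta)$. The step $s^x=(t^2-\theta t,-t)$ is admissible, because
$$\|F'(x_c)s^x+F(x_c)\|=\|(t^2,-t^2)\|=t^2\le\eta_c\theta t\le\eta_c\|F(x_c)\|.$$
It leads to $y=(t^2,0)$, where $F'$ is singular. Every vector $s^y=(-t^2,\tau)$ with $\tau\in\mathbb R$ solves the Newton equation at $y$ exactly, so $x_+$ can be arbitrarily far from the root. Thus no reduction of $\rho$, $\theta$, and a fixed positive tolerance can take the place of (2).
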